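# Aligning Multidimensional Concepts up to Diffeomorphisms: How Many Labels Does Invertibility Save?

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept labels are expensive. Fokkema, van Erven and Magliacane (2025) save labels by learning causal variables without supervision and then matching them to concepts. When variables and concepts are related by general invertible transformations, their guarantee is only asymptotic. We study which finite-sample guarantees are possible for $d$ variables on the $k$-dimensional torus that are transformed by $L$-Lipschitz diffeomorphisms. For $k=1$, the number of labels can be bounded independently of $L$. For every $k\ge2$ and fixed $d$, we prove that it is $L^{k/2}$ up to logarithmic factors, which is the rate for maps that need not be invertible at all. The lower bound holds for noiseless labels, independent uniform variables and smooth volume-preserving maps. It rests on a random diffeomorphism whose values look like independent noise up to the birthday bound. For $k=2$ we also determine the dependence on $d$, and here invertibility does help: a separator argument lowers the rate from $L\sqrt{\log d}+\log d$ to $L+\log d$. No such additive rate holds for $k\ge3$.

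## 1 Introduction

Concept bottleneck models (Koh et al., 2020) explain predictions through interpretable concepts, at the price of many annotations. Fokkema et al. (2025) reduce this price in two steps. A causal representation learning (CRL) method first recovers latent variables from unlabelled data, up to a permutation and an invertible transformation of each variable. A small labelled sample then decides which variable belongs to which concept.

For transformations in a $p$-dimensional feature space, they show that order $p+\log(d/\delta)$ labelled examples give error probability $\delta$, under weak correlations and a fixed signal-to-noise ratio. For general transformations they give a consistent kernel estimator, without a rate. They also observe that rank correlation can work well for scalar variables. It does not apply to multidimensional ones, such as the pair of rotation angles in their image benchmark.

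We ask what finite-sample guarantee can replace the asymptotic one for multidimensional variables. The structure that CRL provides is invertibility. In one dimension this is very informative, because a continuous invertible map preserves or reverses order. The usual non-parametric lower bounds do not settle higher dimensions. They choose the values of a function independently in many small cells, which destroys injectivity.

We answer the question for variables on the torus $\mathbb T^k$ and transformations with Lipschitz constant $L$. Write $\Lambda=\log(d/\delta)$. The table gives the number of labelled examples, omitting constants and, in the lower bounds, powers of $\log(L\Lambda)$.

| Transformations | Necessary (Thm. 3, Prop. 4) | Sufficient (Thm. 6) |
|---|---|---|
| Diffeomorphisms, $k=1$ | | $\Lambda$ |
| Diffeomorphisms, $k=2$ | $L+\Lambda$ | $L+\Lambda$ |
| Diffeomorphisms, $k\ge3$ | $L^{k/2}\Lambda^{\frac{k-2}{2k-2}}+\Lambda$ | $L^{k/2}\Lambda^{1/2}+\Lambda$ |
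| All smooth maps, $k\ge2$ | $L^{k/2}\Lambda^{1/2}+\Lambda$ | $L^{k/2}\Lambda^{1/2}+\Lambda$ |

Our main result is the construction behind the lower bounds (Thm. 1). Among $n$ random inputs, two come within distance $1/L$ when $n\approx L^{k/2}$, and continuity then constrains their labels. We construct a random diffeomorphism that reveals almost nothing before this happens, up to logarithmic factors. Below that threshold, no estimator is appreciably better than guessing (Cor. 2).

## 2 Related Work

Several CRL methods identify multidimensional variables only up to an invertible map on each block (von Kügelgen et al., 2021; Lippe et al., 2022). Zaghw et al. (2026) study the causal meaning of such blocks. Finite-sample results for CRL (Acartürk et al., 2024; Lee et al., 2026) concern learning the representation, which we take as given. The closest work is Fokkema et al. (2025), whose alignment problem we adopt. They do not prove lower bounds.

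Measure-preserving maps are a classical obstacle to unsupervised identifiability (Hyvärinen and Pajunen, 1999). There it is enough to preserve marginal distributions. We must also hide the dependence between inputs and labels.

Square-root thresholds are familiar from non-parametric testing (Ingster and Suslina, 2003; Berrett et al., 2021), and comparing the labels of nearby inputs is a standard way to detect dependence (Azadkia and Chatterjee, 2021). Our general upper bound and the last row of the table are of this familiar type, and the case $k=1$ is elementary. We include them for comparison. To our knowledge, the lower bounds for diffeomorphisms and the additive rate for $k=2$ are new.

The proofs borrow several ideas. Theorem 1 is a geometric analogue of birthday bounds for pseudorandom permutations (Luby and Rackoff, 1988). As in Patarin (2008), we bound the likelihood from below on a set of good samples. We describe that set by the absence of stopping sets, a notion from erasure decoding (Di et al., 2002). Fannjiang and Wołowski (2003) use Fourier and Diophantine estimates to study the mixing of a single point under a noisy torus automorphism. Combining crossing counts with separators goes back to Leighton (1984).

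## 3 Framework and Main Definitions

Let $\mathbb T^k=\mathbb R^k/\mathbb Z^k$. We write $|x|$ for the maximum norm, $|x-x'|$ for the induced distance on $\mathbb T^k$, and $|B|$ for the volume of a set. The learned variables $M_1,\dots,M_d$ and the concepts $C_1,\dots,C_d$ take values in $\mathbb T^k$. A pair of rotation angles corresponds to $k=2$. Fix $\rho\in(0,1]$.

**Assumption 1.** There are a permutation $\pi$ and $L$-Lipschitz diffeomorphisms $T_1,\dots,T_d$ of $\mathbb T^k$ such that
$$C_i=T_i(M_{\pi(i)}),\qquad i=1,\dots,d.$$
Moreover, $\mathbb P((M_j,C_i)\in B)\ge\rho|B|$ for every Borel set $B\subseteq\mathbb T^k\times\mathbb T^k$ and every $j\ne\pi(i)$.

The first part is the block version of the central assumption of Fokkema et al. The second allows dependent variables, but prevents a wrong variable from determining a concept.

We observe $n$ independent copies of $(C,M)$. Throughout, $d\ge2$, $0<\delta\le1/4$ and $\Lambda=\log(d/\delta)$.

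**Definition 1.** The *label complexity* $n^*$ is the least $n$ for which some estimator satisfies $\mathbb P(\hat\pi\ne\pi)\le\delta$ on every instance of Assumption 1. We write $n^\circ$ for the same quantity when the $T_i$ may be any $L$-Lipschitz maps.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide factors that depend only on $k$ and, in upper bounds on label complexity, on $\rho$.

## 4 Lower Bounds from Random Diffeomorphisms

In all our hard instances the $M_j$ are independent and uniform, and the $T_i$ preserve volume. Assumption 1 therefore holds with $\rho=1$, and additional unlabelled data are useless. The bounds also hold if independent noise is added to the labels, since an estimator could add it itself. Proofs are in App. A.

**Method.** We take
$$T=\Psi^{-1}\circ A\circ\Phi .\tag{1}$$
Here $A$ is a fixed linear automorphism of the torus, which spreads a smooth bump of width $r$ evenly at resolution about $1/(rL)$. The maps $\Phi$ and $\Psi$ are independent volume-preserving flows close to the identity. They contain independent randomness at every location and scale.

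The intuition is as follows. Suppose that the input of one example is at distance $r$ from the other inputs, and its label is at distance $s$ from the other labels. Some of the randomness at scales $r$ and $s$ then affects this example only. If $rs$ is somewhat larger than $1/L$, that randomness makes the label look uniform, and the example can be removed from the likelihood. Close to the threshold, some examples fail this condition. However, each removal leaves the remaining examples more isolated, and we show that the process removes all of them.

**Theoretical Analysis.** For a random map $T$, let $P_n$ be the law of $(x_\ell,Tx_\ell)_{\ell=1}^n$, where the $x_\ell$ are independent, uniform and independent of $T$. Let $U_n$ be the uniform law on $(\mathbb T^k\times\mathbb T^k)^n$.

**Theorem 1.** *For every $k\ge2$ and $L\ge L_0(k)$ there is a random volume-preserving $C^\infty$ diffeomorphism $T$ of $\mathbb T^k$ with*
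$$\operatorname{Lip}(T)\le L,\qquad \operatorname{Lip}(T^{-1})\le L^{\lceil k/2\rceil/\lfloor k/2\rfloor},$$
*such that, for all $n$,*
$$\eta_n:=\operatorname{TV}(P_n,U_n)\lesssim\frac{n^2}{L^k}(\log L)^{12k+4}.$$

For even $k$, both $T$ and its inverse are $L$-Lipschitz. The theorem has a direct consequence for the mean permutation error, $\mathrm{MPE}=\frac1d\sum_i\mathbb 1\{\hat\pi(i)\ne\pi(i)\}$.

**Corollary 2.** *Let $\pi$ be uniform, and let the $T_i$ be independent copies of the map in Theorem 1. Then every estimator has $\mathbb E[\mathrm{MPE}]\ge1-1/d-3\sqrt{\eta_n}$.*

Guessing has expected error $1-1/d$. Thus no estimator is asymptotically better than guessing when $n\le L^{k/2}/(\log L)^{6k+3}$. In particular, no sample size works for all diffeomorphisms once $k\ge2$. The next theorem adds the dependence on $d$ and $\delta$.

**Theorem 3.** *Let $k\ge2$, $L\ge L_0(k)$ and $\kappa=\frac{k-2}{2k-2}$. Then*
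$$n^*\gtrsim\frac{L^{k/2}\Lambda^{\kappa}+\Lambda}{(\log(L\Lambda))^{6k+2}}.$$

To measure the value of invertibility, we also need the rate without it.

**Proposition 4.** *For $k\ge2$ and $L\ge L_0(k)$,*
$$n^\circ\gtrsim\frac{L^{k/2}\Lambda^{1/2}+\Lambda}{(\log(L\Lambda))^{6k+2}}.$$
*This holds even if the $T_i$ must be smooth and locally invertible.*

## 5 Alignment Learning with Geometric Tests

**Method.** For each concept $C_i$ and variable $M_j$, we test whether the pairs $(x_\ell,y_\ell)=(M_j^{(\ell)},C_i^{(\ell)})$ could lie on the graph of an admissible map. We return any permutation $\hat\pi$ for which every $(i,\hat\pi(i))$ passes. We use one of three tests.

- *Order test ($k=1$).* Pass if the pairs lie on the graph of a homeomorphism of the circle.
- *Neighbour test (any $k$).* Divide $\mathbb T^k$ into $\lceil4L\rceil^k$ equal cubes. Pass if $|y_\ell-y_{\ell'}|\le1/4$ whenever $x_\ell$ and $x_{\ell'}$ lie in the same cube.
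- *Rectangle test ($k=2$).* Divide $\mathbb T^2$ into $m^2$ open square *cells*, where $m=\lceil2000\sqrt L\rceil$. Call the open upper right quarter of a cell its *corner*. A *large rectangle* is a set $R\times W$, where $R$ is a union of cells with $|R|\ge1/4$ and $W$ is a union of corners with $|W|\ge1/9$. Pass if some large rectangle contains none of the pairs.

**Theoretical Analysis.** A correct match clearly passes the first two tests. It passes the third because a diffeomorphism of $\mathbb T^2$ cannot mix much below the scale $L^{-1/2}$. Proofs are in App. B.

**Lemma 5.** *For $L\ge1$, the graph of every $L$-Lipschitz diffeomorphism of $\mathbb T^2$ avoids a large rectangle.*

There are only $e^{O(L)}$ large rectangles, and a wrong match avoids each of them with exponentially small probability. This makes the costs of $L$ and $\Lambda$ additive.

**Theorem 6.** *Let $L\ge1$. For every $k$,*
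$$n^*\le n^\circ\lesssim L^{k/2}\Lambda^{1/2}+\Lambda.$$
*Moreover, $n^*\lesssim\Lambda$ for $k=1$, and $n^*\lesssim L+\Lambda$ for $k=2$.*

For example, take $k=2$ and $\Lambda=L$. Up to logarithms, diffeomorphisms need $L$ labelled examples, while locally invertible maps need $L^{3/2}$. For $k\ge3$, taking $\Lambda=L^{k/2}$ in Theorem 3 shows that the analogous additive rate $L^{k/2}+\Lambda$ fails by a power of $L$.

## 6 Conclusions and Discussion

For multidimensional variables, a finite-sample replacement for the non-parametric guarantee of Fokkema et al. must depend on how much the representation distorts the concepts. On the torus, the best possible exponent of $L$ is $k/2$ for every $k\ge2$, and invertibility does not improve it. For $k=2$ our bounds agree in all of $L$, $d$ and $\delta$, up to logarithmic factors.

Several questions remain. For $k\ge3$, the exponents of $\Lambda$ in our bounds differ. For odd $k$, we have not determined the rate when the inverse must also be $L$-Lipschitz. Our upper bounds assume noiseless labels, and the rectangle test as stated takes time exponential in $L$.

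The domain also matters. An $L$-Lipschitz homeomorphism of a cube sends points within $1/(4L)$ of the boundary to points within $1/4$ of it. Checking this property gives an upper bound of order $L\Lambda$ in every dimension, so our lower bounds for $k\ge3$ do not extend to cubes. Gaussian variables on $\mathbb R^k$ would be a natural next case.

## A Proofs for the Lower Bounds

Throughout this appendix, $k\ge2$ is fixed and $L$ is sufficiently large in terms of $k$. We write $e(t)=\exp(2\pi\mathrm i t)$. Norms of matrices and derivatives are operator norms for the maximum norm.

### A.1 The linear map

Fix an integer $j$ with $k/2\le j<k$, and put $\gamma=(k-j)/j\in[\frac1{k-1},1]$. The following is a standard use of the correspondence of Dani (1985).

**Lemma 7.** *There are $c_0=c_0(k)\in(0,1]$ and $A\in GL_k(\mathbb Z)$ such that $\|A\|\le L/4$, $\|A^{-1}\|\le L^{1/\gamma}/4$ and*
$$|A^\top\xi|\ge c_0L|\xi|^{-\gamma}\qquad\text{for all }\xi\in\mathbb Z^k\setminus\{0\}.$$

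*Proof.* Write $\xi=(\xi',\xi'')\in\mathbb Z^j\times\mathbb Z^{k-j}$. Badly approximable matrices exist in all dimensions (Schmidt, 1969). That is, there are a real $j\times(k-j)$ matrix $\Omega$ and $c\in(0,1]$ with $|\xi'+\Omega\xi''|\ge c|\xi''|^{-\gamma}$ whenever $\xi''\ne0$. For $t\ge1$, define
$$G_t\xi=\big(t(\xi'+\Omega\xi''),\ t^{-1/\gamma}\xi''\big).$$
Then $\det G_t=1$, and $|G_t\xi|\ge ct|\xi|^{-\gamma}$ for $\xi\ne0$. Also $|G_t\xi|\ge c$: use the first block if $|\xi''|\le t^{1/\gamma}$, and the second otherwise.

By Mahler's compactness criterion, unimodular lattices whose nonzero vectors have norm at least $c$ admit basis matrices $H$ with $\|H\|,\|H^{-1}\|\lesssim1$. Hence $G_t=HA^\top$ for such an $H$ and some $A\in GL_k(\mathbb Z)$. It follows that $\|A\|\lesssim t$, $\|A^{-1}\|\lesssim t^{1/\gamma}$ and $|A^\top\xi|\gtrsim t|\xi|^{-\gamma}$. Take $t$ to be a small constant multiple of $L$. ∎

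### A.2 The random flow

Let $q=\lceil4k^2\log_2L\rceil$. We use the usual cutoffs with controlled derivatives (Hörmander, 1983, §1.4). Rescale a fixed smooth compactly supported probability density to have support in $[-\frac1{4(q+2)},\frac1{4(q+2)}]$, and let $w$ be the convolution of $q+2$ copies. Placing derivatives on different factors gives $\|w^{(b)}\|_{L^1}\le(c_1q)^b$ for $b\le q+2$, with $c_1$ absolute. The function
$$\chi(x)=\prod_{a=1}^k(\mathbb 1_{[-3/2,3/2]}*w)(x_a)$$
equals $1$ for $|x|\le5/4$ and vanishes for $|x|\ge7/4$.

For $\theta\in[-1,1]^k$, define a vector field $v_\theta$ with coordinates
$$v_\theta(x)_a=\frac1{k-1}\sum_{b=1}^k\partial_b\big[\chi(x)(\theta_ax_b-\theta_bx_a)\big].$$
It is divergence-free by antisymmetry. It equals $\theta$ for $|x|\le5/4$ and vanishes for $|x|\ge7/4$. By the Leibniz rule, we can choose $Q\asymp q$ with $Q\ge4^kq$ such that
$$\|D^bv_\theta\|_\infty\le Q^{b+1},\qquad\|w^{(b)}\|_\infty\le Q^{b+1}\qquad(0\le b\le q+1).$$
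Set $\varepsilon=Q^{-5}$.

A *scale* is a power of two $h\in[L^{-k}/16,1/16]$. For each scale $h$ and each centre $z\in h\mathbb Z^k/\mathbb Z^k$, draw an independent *parameter* $\theta_{h,z}$ with density $w^{\otimes k}$. Colour the centres by $z/h$ modulo $4$. For each scale and colour, one *stage* runs the field
$$V(x)=\sum_{z\text{ of that colour}}\varepsilon h\,v_{\theta_{h,z}}\Big(\frac{x-z}h\Big)$$
for unit time. The summands have disjoint supports, so
$$\|D^bV\|_\infty\le\varepsilon Q^{b+1}h^{1-b}\qquad(0\le b\le q+1).\tag{2}$$

Let $\Phi$ be the result of running all stages, **from the finest scale to the coarsest**, with colours in a fixed order. It is a smooth volume-preserving diffeomorphism. There are at most $Q$ stages, so (2) gives
$$\operatorname{Lip}(\Phi^{\pm1})\le e^{\varepsilon Q^3}\le2.$$
Also, until scale $h$ is completed, every point stays within $\varepsilon Q^2h\le h/8$ of its starting position.

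**Lemma 8.** *There is $K\asymp(\log L)^6$ with the following property. For every $x\in\mathbb T^k$ and $r\in[L^{-k},1/2]$, one can select a parameter $\theta=\theta_{h,z}$, with $(h,z)$ depending only on $(x,r)$, such that:*

*(a) If $|x'-x|\ge r/2$, then $\Phi x'$ does not depend on $\theta$.*

*(b) If $|x'-x|\le r/64$ and $\xi\in\mathbb Z^k\setminus\{0\}$, then, for all values of the other parameters,*
$$|\mathbb E_\theta\, e(\xi\cdot\Phi x')|\le\Big(\frac K{r|\xi|}\Big)^q.$$

*Proof.* Take the scale $h\in(r/16,r/8]$ and a centre $z$ with $|x-z|\le h/2$. In case (a), $|x'-z|\ge7h/2$. The trajectory of $x'$ therefore stays outside the support of the summand at $z$ during its stage. This proves (a).

In case (b), the trajectory stays within $h/2+h/4+h/8<h$ of $z$ during that stage. The stage thus translates it by exactly $\varepsilon h\theta$, from a position that does not depend on $\theta$.

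Choose a coordinate $a$ with $|\xi_a|=|\xi|$, and fix everything except $u=\theta_a$. Let $\zeta_0(u)$ be the position after this stage, lifted to $\mathbb R^k$ and extended affinely to all $u\in\mathbb R$. Let $\zeta_t(u)$ be its image after running the remaining stages for time $t$. We first show that $\zeta_t$ stays almost affine, and then integrate by parts.

For a smooth function $f$ on $\mathbb R$, put
$$[f]_m=\sum_{b=1}^m\frac{\|f^{(b)}\|_\infty}{b!},\qquad\|f\|_m=\|f\|_\infty+[f]_m.$$
The Leibniz rule, the definition, and Faà di Bruno's formula give, respectively,
$$\|fg\|_m\le\|f\|_m\|g\|_m,\qquad\|f'\|_{m-1}\le m[f]_m,\qquad[V\circ f]_m\le\sum_{b=1}^m\frac{\|D^bV\|_\infty}{b!}[f]_m^b.\tag{3}$$

Write $[\cdot]=[\cdot]_{q+1}$, so that $[\zeta_0]=\varepsilon h$. All remaining stages have scale at least $h$. As long as $[\zeta_t]\le2\varepsilon h$, (2) and (3) show that the current field satisfies
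$$[V\circ\zeta_t]\le\varepsilon Qh\big(e^{Q[\zeta_t]/h}-1\big)\le4\varepsilon^2Q^2h.$$
Integrating over a time of at most $Q$ gives
$$[\zeta_t-\zeta_0]\le4Q^{-2}\varepsilon h<\varepsilon h.$$
By continuity in $t$, these bounds hold until the flow ends.

Let $g(u)=\xi\cdot\zeta_{\mathrm{end}}(u)$ and $\beta=\varepsilon h\xi_a$. Then
$$\|g'-\beta\|_q\le4k(q+1)Q^{-2}|\beta|\le|\beta|/2.$$
A geometric series yields $\|1/g'\|_q\le2/|\beta|$. Define $w_0=w$ and $w_{b+1}=(w_b/g')'$. By (3),
$$\|w_{b+1}\|_{q-b-1}\le(q-b)\frac2{|\beta|}\|w_b\|_{q-b},\qquad\|w_0\|_q\le Qe^Q\le e^{2Q}.$$
All $w_b$ are supported in $[-1/4,1/4]$. Integrating by parts $q$ times therefore gives
$$\Big|\int e(g(u))w(u)\,du\Big|\le\|w_q\|_\infty\le q!\,e^{2Q}\Big(\frac2{|\beta|}\Big)^q.$$
Since $|\beta|\ge Q^{-5}r|\xi|/16$, claim (b) holds with $K=32e^{2Q/q}qQ^5$. ∎

### A.3 Removing one example at a time

Let $\Psi$ be an independent copy of $\Phi$, and define $T$ by (1). Then $T$ preserves volume, $\operatorname{Lip}(T)\le L$ and $\operatorname{Lip}(T^{-1})\le L^{1/\gamma}$. Put
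$$\tau=\frac{4K^2}{c_0L}\asymp\frac{(\log L)^{12}}L.$$

For a sample $(x,y)=(x_\ell,y_\ell)_{\ell=1}^n$ and $\ell\in S\subseteq\{1,\dots,n\}$, define
$$r_\ell(S)=\min_{\ell'\in S\setminus\{\ell\}}|x_\ell-x_{\ell'}|,\qquad s_\ell(S)=\min_{\ell'\in S\setminus\{\ell\}}|y_\ell-y_{\ell'}|.$$
Both equal $1/2$ if $S$ is a singleton. Call the sample *peelable* if every nonempty $S$ contains an $\ell$ with $r_\ell(S)s_\ell(S)^\gamma>\tau$. Singletons always satisfy this condition, and the peelable samples form an open set.

**Lemma 9.** *On the set of peelable samples, $P_n\ge(1-L^{-2k})^nU_n$.*

*Proof.* Fix a peelable sample. By removing examples one at a time, we can number them so that
$$r_\ell:=r_\ell(\{1,\dots,\ell\}),\qquad s_\ell:=s_\ell(\{1,\dots,\ell\})$$
satisfy $r_\ell s_\ell^\gamma>\tau$ for every $\ell$. Since $\tau\ge1/L$, both distances lie in $[L^{-k},1/2]$.

Let $B_\ell$ be any Borel set within distance $L^{-k}/64$ of $y_\ell$, and consider the events
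$$E_\ell=\{Tx_\ell\in B_\ell\}=\{A\Phi x_\ell\in\Psi(B_\ell)\}.$$
Fix $\ell$. Let $\theta$ be the parameter of $\Phi$ that Lemma 8 selects for $(x_\ell,r_\ell)$. Let $\theta'$ be the parameter of $\Psi$ that it selects for $(y_\ell,s_\ell)$. By part (a), the events $E_1,\dots,E_{\ell-1}$ depend on neither. Condition on all other parameters.

By part (b) and $q>k$, the law of $A\Phi x_\ell$ has absolutely summable Fourier coefficients. It therefore has a continuous density $\phi$. Because $\Psi$ preserves volume, the conditional probability of $E_\ell$ is $\int_{B_\ell}\mathbb E_{\theta'}\phi(\Psi y')\,dy'$, where
$$\mathbb E_{\theta'}\phi(\Psi y')=1+\sum_{\xi\ne0}\mathbb E_\theta\,e(-A^\top\xi\cdot\Phi x_\ell)\ \mathbb E_{\theta'}\,e(\xi\cdot\Psi y').\tag{4}$$

For each $\xi\ne0$, either $s_\ell|\xi|\ge2K$, or Lemma 7 gives
$$r_\ell|A^\top\xi|\ge c_0Lr_\ell\Big(\frac{s_\ell}{2K}\Big)^\gamma\ge\frac{c_0L\tau}{2K}=2K.$$
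Apply Lemma 8(b) to the corresponding factor in (4), and bound the other factor by $1$. We have $t^q\le2^{k+1-q}t^{k+1}$ for $0\le t\le1/2$, and $A^\top$ is injective on $\mathbb Z^k$. So the sum in (4) has absolute value at most
$$2^{k+2-q}\sum_{\xi\ne0}\Big(\frac{KL^k}{|\xi|}\Big)^{k+1}\lesssim K^{k+1}L^{k-3k^2}.$$
For large $L$ this is below $L^{-2k}$. Induction on $\ell$ now gives
$$\mathbb P(E_1\cap\dots\cap E_n)\ge(1-L^{-2k})^n\prod_\ell|B_\ell|.$$

By the monotone class theorem, the inequality extends from product sets to all Borel subsets of a neighbourhood of $y$. For fixed $x$, countably many such neighbourhoods cover all $y$ for which $(x,y)$ is peelable. Integrating over $x$ completes the proof. ∎

**Proof of Theorem 1.** Take $j=\lceil k/2\rceil$, which gives the stated Lipschitz constants. Since $s\le s^\gamma$ for $s\le1$, a sample that is not peelable has a set $S$ of size at least two with $r_\ell(S)s_\ell(S)\le\tau$ for all $\ell\in S$. By Lemma 11 in App. C, this has $U_n$-probability $\lesssim n^2\tau^k(\log L)^4$. Lemma 9 then gives
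$$\eta_n\le U_n(\text{not peelable})+nL^{-2k}\lesssim n^2L^{-k}(\log L)^{12k+4}.\qquad∎$$

**Proof of Corollary 2.** Fix $i$ and a set $I\ni i$ of $b$ concepts. Replace the labels of the concepts in $I$ by independent uniform points. Given $\pi$, this changes the law of the data by at most $b\eta_n$ in total variation.

After the replacement, condition on the data and on $\pi$ outside $I$. Then $\pi(i)$ is uniform over $b$ values. Hence, for the original data, $\mathbb P(\hat\pi(i)=\pi(i))\le1/b+b\eta_n$. Take $b=\min\{d,\lceil\eta_n^{-1/2}\rceil\}$ and average over $i$. ∎

### A.4 Many concepts

With many concepts, a small overlap between $P_n$ and $U_n$ already causes an error.

**Lemma 10.** *Let $T$ be a random $L$-Lipschitz volume-preserving diffeomorphism with $P_n\ge fU_n$, where $0\le f\le1$. Put $\omega=\int f\,dU_n$. Then $n^*>n$ if either*

*(i) $\omega\ge0.9$, or*

*(ii) $\Lambda\ge17$ and $\omega\ge\frac14e^{-\Lambda/8}$.*

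*If $T$ is only an $L$-Lipschitz map that preserves the uniform law, the same holds for $n^\circ$.*

*Proof.* Let the $T_i$ be independent copies of $T$. Form $\lfloor d/2\rfloor$ disjoint pairs of indices, and let $\pi$ swap each pair independently with probability $1/2$.

Consider one pair, with input samples $x,x'$ and label samples $y,y'$. Whether or not it is swapped, the law of these data dominates the density $f(x,y)f(x',y')f(x,y')f(x',y)$. By Cauchy–Schwarz, this density has integral
$$\iint\Big(\int f(x,y)f(x',y)\,dy\Big)^2dx\,dx'\ge\Big(\int\Big(\int f(x,y)\,dx\Big)^2dy\Big)^2\ge\omega^4.$$
So the Bayes error for one pair is at least $\omega^4/2$. In case (i) this exceeds $1/4\ge\delta$.

The pairs are independent, so the Bayes error for $\pi$ is at least
$$1-(1-\omega^4/2)^{\lfloor d/2\rfloor}\ge1-e^{-d\omega^4/6}.$$
In case (ii), $d\omega^4\ge\delta e^{\Lambda/2}/256\ge12\delta$, and $1-e^{-2\delta}>\delta$. ∎

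**Proof of Theorem 3.** We prove the two terms separately.

*The term $\Lambda$.* We claim that $n^*\gtrsim\Lambda/\log(L\Lambda)$. Since $n^*\ge1$, we may assume $\Lambda\ge17$. Let $T$ be a single stage with $h=1/(4n)$, centres $z_\ell=(\ell/n,0,\dots,0)$, and independent parameters that are uniform on $[-1,1]^k$. This map is $2$-Lipschitz.

If $|x_\ell-z_\ell|\le h/2$ for all $\ell$, the labels are independent and uniform on cubes of side $2\varepsilon h$ around the $x_\ell$. Let $f$ be the indicator of the set of such samples. Then $P_n\ge fU_n$ and $\omega=(2\varepsilon h^2)^{kn}$, so $\log(1/\omega)\lesssim n\log(nL)$. Lemma 10(ii) proves the claim.

*The term $L^{k/2}\Lambda^\kappa$.* If $\Lambda>\tau^{1-k}$, then $\tau^{-k/2}\Lambda^\kappa\le\Lambda$, and the previous claim suffices. For $\Lambda\le\tau^{1-k}$, we show that $n^*>n$ whenever
$$n\le c\,\tau^{-k/2}\Lambda^\kappa/(\log L)^2,$$
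where $c=c(k)>0$ is small. If $\Lambda<17$, this follows from Theorem 1 and Lemma 10(i), with $\omega=1-\eta_n$.

Now let $17\le\Lambda\le\tau^{1-k}$. Use the map (1) with $j=k-1$, so that $\gamma=1/(k-1)$. Put $r_0=\tau\Lambda^{1/(k(k-1))}$. Since $2\kappa+1/(k-1)=1$, for small $c$ we have
$$n^2(2r_0)^k\le2^kc^2\Lambda\le\frac\Lambda{16},\qquad n(2r_0)^k\le2^kc\,\big(\tau\Lambda^{1/(k-1)}\big)^{k/2}\le\frac12.$$
Let $D$ be the event that all distances between inputs exceed $r_0$. Exposing the inputs one at a time gives
$$U_n(D)\ge\big(1-n(2r_0)^k\big)^n\ge e^{-\Lambda/8}.\tag{5}$$
Under $U_n(\cdot\mid D)$, each input has density at most $2$ given all the others. Hence any $m$ inputs have joint density at most $2^m$. The labels remain uniform and independent of the inputs.

On $D$, a set $S$ that violates peelability satisfies, for every $\ell\in S$,
$$r_\ell(S)s_\ell(S)\le\tau^{k-1}r_0^{2-k}=\tau\Lambda^{-2\kappa/k}=:t.$$
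We have $\log(1/t)\lesssim\log L$. By Lemma 11, such a set exists with conditional probability $\lesssim n^2t^k(\log L)^4\le c^2$. For small $c$, this probability is at most $1/2$. Finally, $n\le\tau^{1-k}\le L^k$, so $(1-L^{-2k})^n\ge1/2$. Lemma 9 therefore gives $\omega\ge\frac14e^{-\Lambda/8}$, and Lemma 10(ii) applies. ∎

**Proof of Proposition 4.** If $\Lambda<17$ or $\Lambda>\tau^{-k}$, the instances in the previous proof suffice. Otherwise take $T=\lfloor L/2\rfloor\Phi$. This is a smooth $L$-Lipschitz covering map that preserves the uniform law.

Repeat the proof of Lemma 9 with $A=\lfloor L/2\rfloor I$ and $\Psi$ the identity. If all distances between inputs exceed $\tau$, then $r_\ell|A^\top\xi|\ge2K$ for every $\xi\ne0$. Only the first factor in (4) is then needed, so $P_n\ge(1-L^{-2k})^nU_n$ on these samples.

For $n\le c\tau^{-k/2}\Lambda^{1/2}$ with $c$ small, (5) holds with $r_0=\tau$, and $n\le L^k$. Thus $\omega\ge\frac12e^{-\Lambda/8}$, and Lemma 10(ii) gives $n^\circ>n$. ∎

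## B Proofs for the Geometric Tests

We use the weighted separator theorem of Alon, Seymour and Thomas (1990). Consider a graph with $N$ vertices, no $K_h$ minor, and nonnegative vertex weights summing to $1$. Its vertices can be partitioned into $\mathcal A,\mathcal B,\mathcal S$ such that $\mathcal S$ has at most $h^{3/2}\sqrt N$ vertices, no edge joins $\mathcal A$ to $\mathcal B$, and each of $\mathcal A,\mathcal B$ has weight at most $2/3$. Graphs embedded in the torus have no $K_8$ minor.

**Proof of Lemma 5.** Let $T$ be the diffeomorphism, and let $\Gamma$ be the union of the $2m$ circles that bound the cells. We overlay $T(\Gamma)$ with a shifted grid $\Gamma+z$, where $z\in(0,\frac1{2m})^2$. Each shifted cell contains the corner of the corresponding unshifted cell.

Along each circle of $\Gamma$, each coordinate of $T$ has total variation at most $L$. Total variation is the integral of the number of preimages. Hence, for uniform $z$, the image of the circle meets the shifted lines in one direction at most $2mL$ times on average. Summing over circles and directions gives at most $8m^2L$ intersections on average.

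For almost every $z$, the intersections are transversal by Sard's theorem, and they avoid the nodes of both grids. So we can choose $z$ such that $T(\Gamma)\cup(\Gamma+z)$ is an embedded $4$-regular graph with at most $8m^2L+2m^2\le10m^2L$ vertices. It has at most $20m^2L$ edges, and therefore at most $40m^2L$ faces.

Its dual graph also embeds in the torus. Give each face $F$ the weight $|T^{-1}F|$. The separator theorem partitions the faces into $\mathcal A,\mathcal B,\mathcal S$, where the size of $\mathcal S$ is at most
$$8^{3/2}\sqrt{40m^2L}<144m\sqrt L\le m^2/12.$$

Call the images of the cells under $T$ *source regions*, and the shifted cells *target regions*. Every face lies in exactly one region of each type. Discard every region that contains a face of $\mathcal S$. At least $11m^2/12$ regions of each type remain.

A region is open and connected, and it stays connected when finitely many points are removed. Its faces therefore form a connected set in the dual graph. Hence each remaining region has all its faces in $\mathcal A$ or all its faces in $\mathcal B$.

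One side, say $\mathcal B$, contains at least $11m^2/24$ target regions. Let $W$ be the union of the corresponding corners, so that $|W|\ge11/96>1/9$. The faces of each source region have total weight $m^{-2}$, so $\mathcal B$ contains at most $2m^2/3$ source regions. Thus $\mathcal A$ contains at least $m^2/4$ of them. Let $R$ be the union of the corresponding cells.

If the open sets $T(R)$ and $W$ met, they would meet inside a face, which would belong to both $\mathcal A$ and $\mathcal B$. So the graph of $T$ avoids the large rectangle $R\times W$. ∎

**Proof of Theorem 6.** Let $p_n$ be the probability that a sample from $U_n$ passes the chosen test. Correct matches always pass, so an error requires a wrong match to pass. For the neighbour test, this does not use invertibility.

By Assumption 1, the law of a wrong pair $(M_j,C_i)$ is a mixture that gives weight $\rho$ to the uniform law. Except with probability $e^{-\rho n/8}$, at least $\rho n/2$ examples come from this component. If a sample passes a test, so do its subsets. Therefore
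$$\mathbb P(\hat\pi\ne\pi)\le d^2\big(e^{-\rho n/8}+p_{\lceil\rho n/2\rceil}\big).\tag{6}$$

For the order test, the cyclic order of the labels must equal or reverse that of the inputs, so $p_n\le2/(n-1)!$. For the rectangle test, there are at most $4^{m^2}$ large rectangles, each of volume at least $1/36$, so $p_n\le4^{m^2}e^{-n/36}$.

For the neighbour test, put $N=\lceil4L\rceil^k$. Let $Z$ count the inputs that fall in an already occupied cube. Each of their labels must be within $1/4$ of the first label in that cube, which has probability $2^{-k}$. Hence $p_n\le\mathbb E\,2^{-Z}$.

If the first $\lceil n/2\rceil$ inputs occupy fewer than $n/4$ cubes, then $Z\ge n/4$. Otherwise, each later input independently falls in one of those cubes with probability at least $n/(4N)$. For $n\ge2$ this gives
$$p_n\le2^{-n/4}+e^{-n^2/(24N)}.$$
Substituting the three bounds into (6) proves the theorem. ∎

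## C Probability Results

We use the distances $r_\ell(S)$ and $s_\ell(S)$ from App. A.3.

**Lemma 11.** *Let $k\ge2$ and $0<t\le1/100$. Suppose that, for every $m$, any $m$ of the points $x_1,\dots,x_n\in\mathbb T^k$ have joint density at most $2^m$. Let $y_1,\dots,y_n$ be independent, uniform and independent of the $x_\ell$. The probability that some set $S$ of size at least two satisfies*
$$r_\ell(S)s_\ell(S)\le t\qquad\text{for all }\ell\in S\tag{7}$$
*is $\lesssim n^2t^k(\log(1/t))^4$.*

*Proof.* Fix a set of size $m\ge2$, say $S=\{1,\dots,m\}$. Suppose first that the $x_\ell$ are independent and uniform. Put
$$u_\ell=\min\{1,m(2r_\ell(S))^k\},\qquad v_\ell=\min\{1,m(2s_\ell(S))^k\}.$$
Define $u_\ell^-$ like $u_\ell$, but using only neighbours with smaller index. Define $u_\ell^+$ using only neighbours with larger index. Each equals $1$ if there is no such neighbour. Then
$$u_\ell=\min\{u_\ell^-,u_\ell^+\}\ge u_\ell^-u_\ell^+.$$

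A union bound gives $\mathbb P(u_\ell^-\le a\mid x_1,\dots,x_{\ell-1})\le a$ for $0<a<1$. For $p\in(0,1)$, the conditional expectation of $(u_\ell^-)^{-p}$ is therefore at most $1/(1-p)$. It follows that $\mathbb E\prod_\ell(u_\ell^-)^{-p}\le(1-p)^{-m}$, and the same holds for $u_\ell^+$. By Cauchy–Schwarz,
$$\mathbb E\prod_\ell u_\ell^{-p/2}\le(1-p)^{-m}.$$
The $v_\ell$ satisfy the same bound. Under the hypothesis of the lemma, independence and the density bound now give
$$\mathbb E\prod_\ell(u_\ell v_\ell)^{-p/2}\le2^m(1-p)^{-2m}.$$

Let $\nu=(4t)^{k/2}$ and $p=1-1/\log(1/\nu)$, so that $\nu^p=e\nu$. Condition (7) implies $u_\ell v_\ell\le(m\nu)^2$ for all $\ell\in S$. By Markov's inequality, its probability is at most
$$2^m(1-p)^{-2m}(m\nu)^{pm}\le\big(2em\nu\log^2(1/\nu)\big)^m.$$
There are at most $(en/m)^m$ sets of size $m$. With $\sigma=2e^2n\nu\log^2(1/\nu)$, the required probability is thus at most
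$$\min\Big\{1,\sum_{m\ge2}\sigma^m\Big\}\le4\sigma^2\lesssim n^2t^k(\log(1/t))^4.\qquad∎$$
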